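# A Short Proof of the $L_1$ Deviation Inequalities for the Empirical Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weissman, Ordentlich, Seroussi, Verdú and Weinberger found the exact exponent, and two finite-sample bounds, for the $L_1$ deviation of the empirical distribution of an i.i.d. sample from a finite alphabet. We give a short proof of their theorem, and of their refinement of Pinsker's inequality, with the same constants. The main step is a known quadratic lower bound on the binary divergence. We obtain it from one application of the inequality between the arithmetic and harmonic means, with no differentiation or optimization.

**Key words:** empirical distribution, $L_1$ distance, binary divergence, Pinsker's inequality, Kearns–Saul inequality, harmonic mean.

## 1 Preliminaries

We use the notation of [1]. The alphabet is $\mathcal A=\{1,\dots,a\}$, and logarithms are natural. The $L_1$ distance and the divergence between distributions $P$ and $Q$ on $\mathcal A$ are

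$$\|P-Q\|_1=\sum_{k=1}^a|P(k)-Q(k)|,\qquad D(P\|Q)=\sum_{k=1}^aP(k)\log\frac{P(k)}{Q(k)}.$$

The differences $P(k)-Q(k)$ sum to zero, so the positive ones contribute half of the distance. Hence

$$\|P-Q\|_1=2\max_{A\subseteq\mathcal A}\,(P(A)-Q(A)),\tag{1}$$

and the maximum is attained at $A=\{k:P(k)>Q(k)\}$.

The binary divergence is

$$D_B(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad p,q\in[0,1],$$

and is taken to be $\infty$ when $q>1$. As usual, a term with coefficient zero vanishes, $\log0=-\infty$, $e^{-\infty}=0$, and $c\log(c/0)=c\cdot\infty=\infty$ for $c>0$.

Put

$$\varphi(p)=\frac1{1-2p}\log\frac{1-p}{p},\qquad 0<p<1,\quad p\ne\tfrac12,\tag{2}$$

with $\varphi(1/2)=2$ and $\varphi(0)=\infty$. Also put

$$\pi_P=\max_{A\subseteq\mathcal A}\min(P(A),1-P(A)).\tag{3}$$

For every $A$ we have $\min(P(A),1-P(A))\le\pi_P\le1/2$, so $\pi_P$ lies between $P(A)$ and $1-P(A)$. Here and below, "between" includes the endpoints, which may come in either order.

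## 2 Results

Our aim is to prove the main theorem of [1].

**Theorem 2.1** ([1]) *Let $X_1,\dots,X_m$ be drawn independently from a distribution $P$ on $\mathcal A$, and let $\hat P_m(k)$ be the fraction of them equal to $k$. Fix $\epsilon>0$ and set*

$$d=\min_{A\subseteq\mathcal A}D_B\Big(P(A)+\frac\epsilon2\,\Big\|\,P(A)\Big).$$

*Then*

$$-\lim_{m\to\infty}\frac1m\log\Pr(\|\hat P_m-P\|_1\ge\epsilon)=d,\tag{4}$$

*and, for every $m\ge1$,*

$$\Pr(\|\hat P_m-P\|_1\ge\epsilon)\;\le\;(2^a-2)\,e^{-md}\;\le\;(2^a-2)\,e^{-m\varphi(\pi_P)\epsilon^2/4}.\tag{5}$$

The same method gives the second theorem of [1], which we state in squared form.

**Theorem 2.2** ([1], [2]) *Any two distinct distributions $P$ and $Q$ on $\mathcal A$ satisfy*

$$D(P\|Q)\ge\frac{\varphi(\pi_Q)}4\,\|P-Q\|_1^2.\tag{6}$$

Section 3 compares the argument with earlier ones. The proofs, in Section 4 and Appendix A, do not depend on that section.

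## 3 Discussion

The difficulty in both theorems is the inequality

$$D_B(q\|p)\ge\varphi(p)(q-p)^2,\qquad 0<p<q\le1.\tag{7}$$

For $p<1/2$ it goes back to Hoeffding [3, Theorem 1]. Its Legendre dual is the Kearns–Saul bound on the moment generating function of a Bernoulli variable [4]. The two sides of (7) touch at $q=1-p$ as well as at $q=p$, so the usual uniform bound on the second derivative does not prove it.

In [1], the difference of the two sides is differentiated three times, and the sign of its first derivative is determined on three intervals. Two further propositions, each with its own derivative computations, treat the case $p>1/2$ and the monotonicity of $\varphi$.

The dual form has several proofs. Berend and Kontorovich [5] reparametrize it so that a second derivative in $p$ works out to be a perfect square. Schlemm [6] locates the inflection points of an auxiliary function. It also follows, after a hyperbolic change of variables, from the tangent bound of Jaakkola and Jordan [7], which rests on the concavity of $\log\cosh\sqrt x$. Each of these routes needs a duality step to return to (7).

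The simplest earlier proof of (7) known to us, and the closest to ours, is due to Gerchinovitz, Ménard and Stoltz [8, Section 8.2]. With $\delta=q-p$, they start from Taylor's formula

$$\frac{D_B(q\|p)}{\delta^2}=\int_0^1\Big(\frac{1-u}{p+u\delta}+\frac{1-u}{1-p-u\delta}\Big)\,du.\tag{8}$$

They observe that this is convex in $q$, differentiate under the integral sign, show that the derivative vanishes at $q=1-p$, and evaluate the ratio there. The case $p=1/2$ is treated separately.

We keep the integral and dispense with the minimization. Replace $u$ by $1-u$ in the second fraction of (8) only. The numerators become weights $1-u$ and $u$, and *the weighted average of the denominators does not depend on $q$*. It equals $(1-u)p+u(1-p)$, whose reciprocal integrates to $\varphi(p)$. The inequality between the arithmetic and harmonic means therefore gives (7) for all $p$ at once. Neither the constant nor the extremal point has to be known beforehand. The resulting integral also shows that $\varphi$ is convex, which replaces the separate proof of monotonicity.

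This pairing of the two fractions is the only step for which we claim novelty. The convexity of $1/x$ has been applied to such remainders before, by averaging over $u$ for one letter at a time. That leads to the ordinary Pinsker inequality (see, e.g., [9, Lemma 5.1]). Here the average is over the two letters, with $u$ fixed.

The rest of the argument is standard. The union bound over subsets is taken from [1], and Proposition 4.2 below is Chernoff's theorem [10] for the binomial distribution, whose proof we include. To obtain (4), the authors of [1] invoke Sanov's theorem and then minimize the divergence outside an $L_1$ ball, using data processing and an explicit minimizer (see also [11]). We need none of these, because a finite union of events has the same exponent as its most likely member.

## 4 Proofs of main theorems

We need two facts about the binary case. Their proofs are in Appendix A.

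**Proposition 4.1** *If $0<p<q\le1$ and $r$ lies between $p$ and $1-p$, then*

$$D_B(q\|p)\ge\varphi(r)(q-p)^2.$$

**Proposition 4.2** *Let $0<p<q\le1$, and let $S_m$ be binomial with parameters $m$ and $p$. Then*

$$\Pr(S_m\ge mq)\le e^{-mD_B(q\|p)}\quad\text{for all }m\ge1,\qquad-\lim_{m\to\infty}\frac1m\log\Pr(S_m\ge mq)=D_B(q\|p).$$

**Proof of Theorem 2.1:** For $A\subseteq\mathcal A$, write

$$E_A=\{\hat P_m(A)\ge P(A)+\epsilon/2\},\qquad d_A=D_B(P(A)+\epsilon/2\,\|\,P(A)).$$

By (1), the event $E=\{\|\hat P_m-P\|_1\ge\epsilon\}$ is the union of the $E_A$.

Let $\mathcal F$ be the family of sets with $0<P(A)\le1-\epsilon/2$. Every set outside $\mathcal F$ has $\Pr(E_A)=0$ and $d_A=\infty$. If $\mathcal F$ is empty, then $\Pr(E)=0$ and $d=\infty$, and the theorem holds. Otherwise $d=\min_{A\in\mathcal F}d_A$. Since $\mathcal F$ contains neither $\emptyset$ nor $\mathcal A$,

$$\max_{A\in\mathcal F}\Pr(E_A)\le\Pr(E)\le(2^a-2)\max_{A\in\mathcal F}\Pr(E_A).\tag{9}$$

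For $A\in\mathcal F$, take $p=P(A)$ and $q=p+\epsilon/2$. The count $m\hat P_m(A)$ is binomial with parameters $m$ and $p$, so Proposition 4.2 gives

$$\Pr(E_A)\le e^{-md_A},\qquad-\frac1m\log\Pr(E_A)\to d_A.$$

Together with (9), these prove the first inequality in (5) and the limit (4).

Proposition 4.1 with $r=\pi_P$ gives $d_A\ge\varphi(\pi_P)\epsilon^2/4$ for every $A\in\mathcal F$. This proves the second inequality in (5). □

**Proof of Theorem 2.2:** Let $A=\{k:P(k)>Q(k)\}$, $q=P(A)$ and $p=Q(A)$. By (1), $q-p=\|P-Q\|_1/2>0$. If $p=0$, then $D(P\|Q)=\infty$ and (6) holds, so assume $p>0$.

The log-sum inequality [12, Theorem 2.7.1] states that $\sum s_k\log(s_k/t_k)\ge s\log(s/t)$ for nonnegative numbers $s_k,t_k$ with sums $s,t$. Apply it on $A$ and on the complement of $A$, and then use Proposition 4.1 with $r=\pi_Q$:

$$D(P\|Q)\ge D_B(q\|p)\ge\varphi(\pi_Q)(q-p)^2.$$

This is (6). □

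## Appendix

## A Proofs of propositions

**Proof of Proposition 4.1:** We use the formula

$$\log\frac{x+h}{x}=\int_0^1\frac{h\,du}{x+uh},\qquad x>0,\quad x+h>0.\tag{A.1}$$

With $x=p$ and $h=1-2p$ it gives

$$\varphi(p)=\int_0^1\frac{du}{(1-u)p+u(1-p)},\tag{A.2}$$

which also holds at $p=1/2$.

Let $\delta=q-p$. For $0<u<1$, the numbers $x_u=p+u\delta$ and $y_u=1-q+u\delta$ are positive, and

$$(1-u)x_u+uy_u=(1-u)p+u(1-q+\delta)=(1-u)p+u(1-p).\tag{A.3}$$

Therefore

$$\begin{aligned}
D_B(q\|p)&=\delta\int_0^1\Big(\frac q{x_u}-\frac{1-q}{y_u}\Big)\,du\\
&=\delta^2\int_0^1\Big(\frac{1-u}{x_u}+\frac u{y_u}\Big)\,du\\
&\ge\delta^2\int_0^1\frac{du}{(1-u)x_u+uy_u}\;=\;\delta^2\varphi(p).
\end{aligned}$$

The first line is (A.1) with $h=\delta$, at $x=p$ and at $x=1-q$. (If $q=1$, the term with coefficient $1-q$ vanishes on both sides.) The second line substitutes $q=x_u+(1-u)\delta$ and $1-q=y_u-u\delta$. The third is the inequality between the weighted arithmetic and harmonic means, that is, the convexity of $1/x$, followed by (A.3) and (A.2).

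Finally, the integrand in (A.2) is the reciprocal of a positive affine function of $p$, so $\varphi$ is convex on $(0,1)$. By (2), $\varphi(p)=\varphi(1-p)$. Hence $\varphi(r)\le\varphi(p)$ for every $r$ between $p$ and $1-p$. □

**Proof of Proposition 4.2:** If $q=1$, the probability is exactly $p^m=e^{-mD_B(1\|p)}$. Let $q<1$, and write $b_t(k)=\binom mk t^k(1-t)^{m-k}$. Then

$$\frac{b_p(k)}{b_q(k)}=\Big(\frac pq\Big)^k\Big(\frac{1-p}{1-q}\Big)^{m-k}.$$

The right side decreases in the real variable $k$ and equals $e^{-mD_B(q\|p)}$ at $k=mq$. Thus

$$\Pr(S_m\ge mq)\le e^{-mD_B(q\|p)}\sum_{k\ge mq}b_q(k)\le e^{-mD_B(q\|p)}.$$

For the matching lower bound, keep only the term $k=\lceil mq\rceil$. Stirling's estimate $\log n!=n\log n-n+O(\log n)$, applied to $m$, $k$ and $m-k$, gives

$$\log\Pr(S_m\ge mq)\ge\log b_p(k)=-mD_B(k/m\,\|\,p)+O(\log m)$$

as $m\to\infty$. Since $k/m\to q$ and $D_B(\cdot\|p)$ is continuous on $[0,1]$, the limit follows. □
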